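# ON EMPIRICAL ESTIMATES IN STOCHASTIC PROGRAMMING: THE CASE OF LOCALLY SHARED RANDOM FACTORS

Claude

*Autonomous unpublished manuscript*

If the random components of a stochastic program are independent, its stability can be studied one coordinate at a time. We consider random vectors in $[0,1]^l$ whose components are arbitrary measurable functions of independent unobserved factors. No density or continuity is assumed. Let $D-1$ be the largest number of components with which one component shares a factor. We ask how well $N$ independent observations determine the expectations of a whole class of integrands at once.

For Lipschitz integrands we find the minimax rate, up to logarithmic factors, for every pattern of sharing. It is $N^{-1/D}$ if $D\ge4$ and $N^{-1/2}$ if $D\le2$. If $D=3$, it is $N^{-1/3}$, $N^{-3/10}$ or $N^{-2/7}$, depending on the pattern. For fixed $D$ the required sample size is polynomial in $l$. For convex Lipschitz integrands, fixed $l$ and $D\ge8$, the rate is $N^{-2/D}$ up to logarithmic factors. This follows from a general reduction to sections of the integrands in at most $D$ variables. Mere independence of non-neighbouring groups of components allows no such reduction. The estimates are not claimed to be efficiently computable.

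## 1. INTRODUCTION

Stability theory justifies replacing an unknown probability measure by an estimate. The usual bounds involve a distance generated by a class of integrands (see e.g. [15]). For arbitrary laws in a large dimension $l$, the empirical measure converges at the rate $N^{-1/l}$ over Lipschitz integrands and $N^{-2/l}$ over convex Lipschitz integrands (see [5, 8]). It is therefore important to know which assumptions remove $l$ from the exponent.

Let $\xi=(\xi_1,\dots,\xi_l)$ have a law $P$ on $[0,1]^l$. Let $X$ be a subset of a Euclidean space, let $g(x,z)$ and $f_i(x)$ be real functions, and let $\alpha_i\in(0,1)$. We consider the problem:

Find
$$\varphi(P,\alpha)=\inf\{\mathsf E_Pg(x,\xi)\mid x\in X,\ P\{f_i(x)\le\xi_i\}\ge\alpha_i,\ i=1,\dots,l\}.\tag{1}$$

Kaňková [12] reduced the stability of (1) to one-dimensional marginals in three cases: $g$ does not depend on $z$, $g$ is separable in $z$, or the components are independent. She also allowed successive *observations* to be functions of $m$ consecutive terms of an independent sequence [12, Definition 1]. Here we allow this kind of dependence among the *components*, and we keep the observations independent.

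A *pattern* is a family $\mathcal J$ of nonempty sets with union $\{1,\dots,l\}$. Put $S_i=\{J\in\mathcal J:i\in J\}$. Let $\mathcal P(\mathcal J)$ be the set of laws of the vectors
$$\xi_i=h_i\big((\eta_J)_{J\in S_i}\big),\qquad i=1,\dots,l.\tag{2}$$
The *factors* $\eta_J$ are independent random elements of arbitrary measurable spaces, and the $h_i$ are measurable with values in $[0,1]$. The factors are not observed and the $h_i$ are unknown.

Two distinct indices are *adjacent* if some $J\in\mathcal J$ contains both. Let $U_i$ consist of $i$ and its neighbours, and put $D=\max_i|U_i|$. Let $\kappa$ be the largest number of vertices in a connected subgraph. Define
$$d=d(\mathcal J)=\begin{cases}2,&D\le2,\\ 3,&D=3,\ \kappa=3,\\ 10/3,&D=3,\ \kappa=4,\\ 7/2,&D=3,\ \kappa\ge5,\\ D,&D\ge4.\end{cases}\tag{3}$$

We prove that, up to logarithmic factors, the best rate is $N^{-1/d}$ for Lipschitz integrands (Theorem 2). For convex Lipschitz integrands it is $N^{-2/D}$, provided $D\ge8$ and $l$ is fixed (Theorem 3). The latter rests on a reduction to sections along the sets $U_i$, which for grid-valued data also covers discontinuous integrands (Theorem 1).

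For example, the block factors $\xi_i=h_i(\eta_{i-m+1},\dots,\eta_i)$ have $D=2m-1$ when $l\ge2m-1$. Their Lipschitz rate is $N^{-1/(2m-1)}$ for $m\ge3$, and $N^{-2/7}$ for $m=2$, $l\ge5$.

The closest earlier work is that of Bartl and Eckstein [3]. For Bayesian networks with Lipschitz kernels, they obtain Wasserstein rates governed by a local dimension. They also show that, without continuity, Markov or tree structure gives no gain. Our lower bound for $D\ge4$ is essentially their example of independent parents with a common child [3, Proposition 4.4]. Local rates for Markov random fields with positive Lipschitz densities are given in [18].

One-dimensional sections govern uniform estimation for laws uniformly absolutely continuous with respect to the product of their marginals [11]. The laws (2) may be singular. For components with $M$ values, factors with $M^l+1$ values suffice to represent (2) exactly [16], but this bound retains the ambient dimension. Finitely dependent processes need not be block factors (see [10]), and Theorem 4 shows that the two notions also differ statistically.

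## 2. PROBLEM ANALYSIS

Put $\mathcal K(u)=\{x\in X:f_i(x)\le u_i,\ i=1,\dots,l\}$ and $q_i=\sup\{y:P\{\xi_i\ge y\}\ge\alpha_i\}$. As in [12], the feasible set of (1) is $\mathcal K(q)$. For a class $\mathcal G$ of functions and a signed measure $\mu$, write
$$\mu g=\int g\,d\mu,\qquad \|\mu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\mu g|.$$

Suppose that $g(x,\cdot)/L\in\mathcal G$ for every $x$, that every $g(\cdot,z)$ is $L'$-Lipschitz, and that $\mathcal K(u)$ and $\mathcal K(q)$ are nonempty and compact. For every law $Q$, the triangle inequality gives
$$\Big|\inf_{x\in\mathcal K(u)}\mathsf E_Qg(x,\xi)-\varphi(P,\alpha)\Big|\le L\|Q-P\|_{\mathcal G}+L'\Delta[\mathcal K(u),\mathcal K(q)],\tag{4}$$
where $\Delta$ is the Hausdorff distance. The second term involves only one-dimensional quantiles. The main task is therefore to determine
$$\mathcal R_N(\mathcal G,\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathsf E\|\hat P-P\|_{\mathcal G},$$
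where $\hat P$ is a probability measure computed from $N\ge2$ independent observations.

Let $\mathcal L$ be the class of functions on $[0,1]^l$ that are 1-Lipschitz for the maximum norm, so that $\|Q-P\|_{\mathcal L}$ is the Wasserstein distance. Let $\mathcal C$ be the class of convex members of $\mathcal L$.

Marginals cannot solve this problem. Take independent fair bits, and put $\xi_1=\eta_1$ and $\xi_i=\eta_{i-1}+\eta_i \pmod 2$ for $1<i<l$. Let $\xi_l$ be either $\eta_{l-1}$ or $1-\eta_{l-1}$. The two laws are uniform on the even and on the odd vertices of the cube. All their proper marginals coincide, yet their Wasserstein distance is 1.

We shall use finite approximations of the whole family instead. Let $H(\mathcal P,\mathcal G,s)$ be the logarithm of the least size of a subset of $\mathcal P$ that approximates every member within $s$ in $\|\cdot\|_{\mathcal G}$. To bound it, it suffices to approximate within $s/2$ by signed measures. The next lemma is a form of the minimum distance method of Yatracos (see [7]).

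**Lemma 1.** Let $\mathcal P$ be a family of laws on a finite set. Let $\mathcal G_j$ be finitely many classes of functions bounded in absolute value by 1, let $\lambda_j,s_j>0$, and put $H_j=H(\mathcal P,\mathcal G_j,s_j)$. Then there is an estimate $\hat P$ such that, for all $P\in\mathcal P$,
$$\mathsf E\sum_j\lambda_j\|\hat P-P\|_{\mathcal G_j}\le8\sum_j\lambda_j\Big(s_j+\sqrt{(H_j+1)/N}\Big).$$

**Proof.** We may assume that the classes are closed. Fix $j$ and a minimal $s_j$-net. For every pair in the net, choose a function of $\mathcal G_j$ attaining their distance. Call the set of these functions $\mathcal T$.

Let $P_N$ be the empirical measure, and let $Q_j$ minimize $\|Q-P_N\|_{\mathcal T}$ over the net. If $Q^*$ is a point of the net within $s_j$ of $P$, then
$$\|Q_j-Q^*\|_{\mathcal G_j}\le2\|Q^*-P_N\|_{\mathcal T}\le2s_j+2\|P-P_N\|_{\mathcal T}.$$
Hoeffding's maximal inequality gives $\mathsf E\|P-P_N\|_{\mathcal T}\le\sqrt{2\log(2e^{2H_j})/N}$. Hence
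$$\mathsf E\|Q_j-P\|_{\mathcal G_j}\le3s_j+4\sqrt{(H_j+1)/N}.$$
Let $\hat P$ minimize $\sum_j\lambda_j\|Q-Q_j\|_{\mathcal G_j}$ over all laws $Q$. Comparison with $Q=P$ loses at most a factor 2. □

## 3. APPROXIMATION RESULTS

Let $Z_M=\{0,1/M,\dots,(M-1)/M\}$, and let $[z]_M$ denote coordinatewise rounding down to $Z_M$. Write $P^M$ for the image of $P$ under this rounding. Let $\mathcal P_M(\mathcal J)$ consist of the members of $\mathcal P(\mathcal J)$ carried by $Z_M^l$. Rounding maps $\mathcal P(\mathcal J)$ onto $\mathcal P_M(\mathcal J)$.

Let $V\ge1$, let $v\ge1$ be an integer, and let $0\le\rho\le1$. A *piece* is a set defined by at most $v$ simultaneous polynomial inequalities, strict or not, of degree at most $v$. A function is *$(V,v)$-piecewise polynomial* if its domain is partitioned into at most $V$ pieces, on each of which it is a polynomial of degree at most $v$. We use the following assumption on a function $g$.

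**A$(V,v,\rho)$**

a) $|g|\le1$.

b) For every $i$ and all fixed values of the coordinates outside $U_i$, the resulting section of $g$ is uniformly within $\rho$ of a $(V,v)$-piecewise polynomial function.

The pieces and polynomials may change arbitrarily from one section to another. Below, $c$ and $C$ are positive constants that may change from line to line.

**Proposition 1.** Let $\mathcal G$ be a class of functions on $Z_M^l$ satisfying A$(V,v,\rho)$. Let $R\ge1$ be an integer, and put $\Lambda=2+v+R+\log M$. Then
$$H\Big(\mathcal P_M(\mathcal J),\mathcal G,\Lambda^C\big(\sqrt{V2^{-R}}+\rho\big)\Big)\le2^R\Lambda^C,$$
where $C$ depends only on $l$.

For the class of all functions bounded by 1, we write the norm as $\|\cdot\|_1$ and the entropy as $H_1(\mathcal P,s)$.

**Proposition 2.** Let $0<s\le1$ and $\Lambda=2+\log(lM/s)$. Then
$$H_1(\mathcal P_M(\mathcal J),s)\le l^3M^ds^{2-d}\Lambda^C,$$
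where $C$ depends only on $D$.

The next assertion decomposes a convex function so that all its sections are simple at once.

**Proposition 3.** Let $k\ge0$ and $v\ge22^D$ be integers, and put $K=3l(k+1)$. Every $g\in\mathcal C$ can be written as
$$g=g(0)+K\Big(\sum_{j=0}^k2^{-j}g_j+2^{-k}e\Big).$$
Here $|e|\le1$, each $g_j$ satisfies A$(C2^{jD/2},v,2^{-v})$ on $[0,1]^l$, and $C$ depends only on $D$.

For the lower bounds, let $\emptyset\ne T\subset I\subset\{1,\dots,l\}$. Put $\sigma(y)=(-1)^{2M[y]_{2M}}$, so that $\sigma$ equals $+1$ on the first half of each grid interval and $-1$ on the second half. For $0<s\le1/2$ and $\theta:Z_M^I\to\{-1,1\}$, let $P_\theta$ have the density
$$1+s\,\theta([z_I]_M)\,\chi(z),\qquad\chi(z)=\prod_{i\in T}\sigma(z_i),\qquad z\in[0,1]^l.\tag{5}$$

**Proposition 4.** Let $o$ be a vertex and let $t\ge0$. Suppose that

1. $u_1,\dots,u_t$ are distinct neighbours of $o$,
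2. $w_1,\dots,w_t$ are distinct vertices outside $U_o$, with $w_k$ adjacent to $u_k$,
3. $T=U_o$, $I=T\cup\{w_1,\dots,w_t\}$ and $s\le\frac12(9M)^{-t/2}$.

Then $P_\theta\in\mathcal P(\mathcal J)$ for every $\theta$.

Propositions 1–4 are proved in the Appendix.

## 4. RATES OF CONVERGENCE

We first apply Assouad's method (see [7]) to the laws (5). The *excess cost* of a decision is its expected cost minus the optimal value.

**Lemma 2.** Let $n=|I|$, $16Ns^2\le M^n$ and $\gamma\in\{0,1,2\}$. There is an integrand $g(x,z)$, affine in $x\in[-1,1]^{Z_M^I}$, such that every decision rule based on $N$ observations has mean excess cost at least $c_nsM^{-\gamma}$ under some $P_\theta$. Moreover:

- if $\gamma=0$, then $|g|\le1$ and $g$ depends on $z$ only through $[z]_{2M}$;
- if $\gamma=1$, then $g(x,\cdot)\in\mathcal L$;
- if $\gamma=2$, then $g(x,\cdot)\in\mathcal C$.

Consequently, $\mathcal R_N(\mathcal G,\{P_\theta\})\ge c_nsM^{-\gamma}/2$ for every class $\mathcal G$ containing all $g(x,\cdot)$.

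**Proof.** Put $g(x,z)=-\lambda\,x([z_I]_M)\chi(z)\beta(z)$. For $\gamma=0$, take $\lambda=\beta=1$. Otherwise take
$$\beta(z)=\prod_{i\in I}\sin^4(2\pi Mz_i),\qquad\lambda=cM^{-\gamma},$$
with $c=c(n)$ small. In the latter case $g$ is twice continuously differentiable in $z$, with first and second derivatives bounded by $C_n\lambda M$ and $C_n\lambda M^2$. For $\gamma=2$, add $\|z_I\|_2^2/(4n)$, which does not affect excess costs. This gives the three stated properties.

Let $\bar\beta\ge(3/8)^n$ be the mean of $\beta$. The excess cost of $x$ under $P_\theta$ equals
$$\lambda s\bar\beta\,M^{-n}\sum_{y\in Z_M^I}\big(1-x(y)\theta(y)\big).$$
If $\theta$ and $\theta'$ differ only at $y$, the $\chi^2$-divergence of the two laws is at most $8s^2M^{-n}$. The Kullback–Leibler divergence of the two samples is then at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus every rule $\hat x$ satisfies
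$$\mathsf E_\theta\big(1-\hat x(y)\theta(y)\big)+\mathsf E_{\theta'}\big(1-\hat x(y)\theta'(y)\big)\ge1.$$
Averaging over $\theta$ and $y$ gives the lower bound $\lambda s\bar\beta/2$. Finally, a decision that is optimal under $\hat P$ has excess cost at most $2\|\hat P-P_\theta\|_{\mathcal G}$. □

**Theorem 1.** Let $\mathcal G$ be a class of functions on $Z_M^l$ satisfying A$(V,v,N^{-1/4})$. Then
$$\mathcal R_N(\mathcal G,\mathcal P_M(\mathcal J))\le(V/N)^{1/4}\big(2+v+\log(MVN)\big)^C,$$
where $C$ depends only on $l$. The exponent $1/4$ cannot be increased, even for the path with four vertices.

**Proof.** Take $R=\lceil\frac12\log_2(VN)\rceil$ in Proposition 1. The resulting radius $s$ and entropy $H$ satisfy
$$s+\sqrt{(H+1)/N}\le(V/N)^{1/4}\big(2+v+\log(MVN)\big)^C.\tag{6}$$
Now apply Lemma 1.

For the path, all functions on $Z_{2M}^4$ bounded by 1 satisfy A$((2M)^3,6,0)$. Take $t=1$, $s=\frac12(9M)^{-1/2}$ and $N=\lfloor M^5/4\rfloor$. Apply Proposition 4 and Lemma 2 with $\gamma=0$, and round the observations. The risk is at least $cM^{-1/2}\ge c'(V/N)^{1/4}$, and $M$ is arbitrarily large. □

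**Theorem 2.** For every pattern $\mathcal J$, with $d$ given by (3),
$$cN^{-1/d}\le\mathcal R_N(\mathcal L,\mathcal P(\mathcal J))\le(l^3/N)^{1/d}(2+\log N)^C,$$
where $c$ and $C$ depend only on $D$. The upper bound is attained by an estimate that uses $l$ and $d$, but not $\mathcal J$.

**Proof.** For the upper bound we may assume $N>l^3$. Choose $M=2^k$ with $1/M\le(l^3/N)^{1/d}<2/M$, and round the observations to $Z_M^l$. Let $\mathcal G_j$ consist of the functions of $[z]_{2^j}$ bounded by 1. For $g\in\mathcal L$,
$$\big|g([z]_{2^j})-g([z]_{2^{j-1}})\big|\le2^{-j}.$$
Hence every law $Q$ on $Z_M^l$ satisfies
$$\|Q-P\|_{\mathcal L}\le\frac1M+\sum_{j=1}^k2^{-j}\|Q-P^M\|_{\mathcal G_j}.$$

Put $s_j=2^j/M$. Proposition 2, applied on the grid $Z_{2^j}^l$, gives
$$H_j+1\le l^3M^ds_j^2(2+\log N)^C\le2^dNs_j^2(2+\log N)^C.$$
The same bound holds for the union over all patterns $\mathcal J'$ with $d(\mathcal J')\le d$. Indeed, their neighbourhoods have at most $d$ elements, so there are at most $\exp(Cl\log(2l))$ of them. Lemma 1 with $\lambda_j=2^{-j}$ now gives the upper bound.

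For the lower bound, use Proposition 4 and Lemma 2 with $\gamma=1$. If $D\le2$, take $t=0$, $M=1$ and $s=1/(4\sqrt N)$.

If $D\ge4$, or if $D=\kappa=3$, take $t=0$ and $|U_o|=D$. In the remaining cases $D=3$, and the graph contains a path $w_1,u_1,o,u_2$ if $\kappa=4$, or a path $w_1,u_1,o,u_2,w_2$ if $\kappa\ge5$. Take $t=1$ or $t=2$, respectively. In all cases with $D\ge3$, put
$$M=\big\lceil(4N)^{1/(D+2t)}\big\rceil,\qquad s=\tfrac12(9M)^{-t/2}.$$
Then $16Ns^2\le M^{D+t}$, and $s/M\ge cN^{-(1+t/2)/(D+2t)}=cN^{-1/d}$. □

**Theorem 3.** Let $d'=\max(D/2,4)$. For every pattern $\mathcal J$,
$$cN^{-2/D}\le\mathcal R_N(\mathcal C,\mathcal P(\mathcal J))\le N^{-1/d'}(2+\log N)^C,$$
where $c$ and $C$ depend only on $l$. In particular, the exponents agree if $D\ge8$.

**Proof.** Choose $M=2^k$ with $1/M\le N^{-1/d'}<2/M$, and put $v=22^D+\lceil\log_2N\rceil$. Let $\mathcal G_j$ consist of the restrictions to $Z_M^l$ of the functions $g_j$ from Proposition 3. Every law $Q$ on the grid satisfies
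$$\|Q-P\|_{\mathcal C}\le\frac{1+2K}{M}+K\sum_{j=0}^k2^{-j}\|Q-P^M\|_{\mathcal G_j}.$$
Apply Lemma 1, using (6) for each $\mathcal G_j$. Apart from logarithmic factors, the contribution of level $j$ is
$$2^{-j}\big(2^{jD/2}/N\big)^{1/4}\le M^{d'/4-1}N^{-1/4}\le C/M.$$
This proves the upper bound.

For the lower bound, use Proposition 4 and Lemma 2 with $|U_o|=D$, $t=0$, $\gamma=2$, $s=1/2$ and $M=\lceil(4N)^{1/D}\rceil$. □

The representation (2) cannot be replaced by the independence relations it implies. Let $\mathcal P^*$ consist of all laws on $[0,1]^l$ under which $\xi_A$ and $\xi_B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. For a path, this is the usual 1-dependence.

**Theorem 4.** If the graph is connected, then
$$\mathcal R_N(\mathcal L,\mathcal P^*)\ge c_lN^{-1/l},\qquad\mathcal R_N(\mathcal C,\mathcal P^*)\ge c_lN^{-2/l}.$$

**Proof.** Take $T=I=\{1,\dots,l\}$ in (5). All proper marginals of $P_\theta$ are then uniform. Two nonempty disjoint sets with no edge between them cannot cover a connected graph, so $P_\theta\in\mathcal P^*$. Apply Lemma 2 with $s=1/2$ and $M=\lceil(4N)^{1/l}\rceil$. □

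## 5. APPLICATION TO INDIVIDUAL PROBABILITY CONSTRAINTS

Let $\mathcal G$ be $\mathcal L$ or $\mathcal C$, and let $\hat P$ be the estimate from Theorem 2 or Theorem 3, respectively. Let $q^N$ be the quantile vector of the empirical measure $P_N$. We replace (1) by the problem:

Find
$$\varphi_N=\inf\{\mathsf E_{\hat P}g(x,\xi)\mid x\in\mathcal K(q^N)\}.\tag{7}$$

Fix positive constants $L,L',C_0,\varepsilon,\vartheta$, and consider the following assumptions.

**i.1** $g(x,\cdot)/L\in\mathcal G$ for every $x\in X$, and every $g(\cdot,z)$ is $L'$-Lipschitz.

**i.2** Whenever $\|u-q\|_\infty\le\varepsilon$, the set $\mathcal K(u)$ is nonempty and compact, and $\Delta[\mathcal K(u),\mathcal K(q)]\le C_0\|u-q\|_\infty$.

**i.3** $P\in\mathcal P(\mathcal J)$, and each one-dimensional marginal has a density at least $\vartheta$ on $[0,1]$.

Sufficient conditions for i.2 can be found in [12]. Put
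$$\delta_N=\max_i\sup_y|P_N\{\xi_i\ge y\}-P\{\xi_i\ge y\}|,\qquad Y_N=L\|\hat P-P\|_{\mathcal G}+L'C_0\delta_N/\vartheta.$$

**Theorem 5.** Let i.3 hold. With probability at least $1-2le^{-2N\vartheta^2\varepsilon^2}$, the following assertions hold simultaneously for all problems (1) satisfying i.1 and i.2, whatever the dimension of $x$:

1. $|\varphi_N-\varphi(P,\alpha)|\le Y_N$;
2. every optimal solution of (7) is within $C_0\delta_N/\vartheta$ of $\mathcal K(q)$ and has expected cost at most $\varphi(P,\alpha)+2Y_N$ under $P$.

For fixed $\mathcal J$, we have $N^\nu\mathsf EY_N\to0$ for every $\nu<1/d$ if $\mathcal G=\mathcal L$, and for every $\nu<1/d'$ if $\mathcal G=\mathcal C$.

**Proof.** The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $\Pr\{\delta_N>y\}\le2le^{-2Ny^2}$. By the definition of $q_i^N$ and the continuity of the marginals,
$$|P\{\xi_i\ge q_i^N\}-\alpha_i|\le\delta_N.$$
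Hence $\|q^N-q\|_\infty\le\delta_N/\vartheta$. On the event $\delta_N\le\vartheta\varepsilon$, assertion 1 follows from (4). Assertion 2 follows from i.2 and one further replacement of $\hat P$ by $P$. The rates follow from Theorems 2 and 3, since $\mathsf E\delta_N=O(N^{-1/2})$. □

The laws (5) have uniform one-dimensional marginals when $|T|\ge2$. Thus, for $D\ge2$, the lower bounds persist when these marginals are known and the probability constraints are inactive. The dimension of $x$ in Lemma 2 is allowed to grow with $N$. For one fixed Lipschitz problem with a compact finite-dimensional decision set, the empirical objective already converges at the rate $N^{-1/2}$, with a constant depending on that dimension (see [17]).

## 6. CONCLUSION

The reduction to low dimension in [12] survives when independent components are replaced by locally shared independent factors. It then applies to sections of the integrands along neighbourhoods, although no proper marginals determine the law.

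The Lipschitz exponent was found for every pattern, and the convex exponent for $D\ge8$. We have not determined the convex exponent for $D\le7$, the exact logarithmic factors, or the best dependence on $l$. The estimates use exhaustive search over nets, and dependent observations were not treated.

## APPENDIX

The proofs of Propositions 1 and 2 combine Maurey's idea of constructing nets by sampling with the mixed differences of sparse grids and multi-index Monte Carlo (see [9]). We use two standard inequalities.

- **Bonami's inequality** [14, Chapter 9]. A polynomial $Y$ of degree at most $m$ in independent fair signs satisfies $\|Y\|_p\le(p-1)^{m/2}\|Y\|_2$ for $p\ge2$.
- **Borell's inequality** [4, Chapter 2]. A centred linear functional $Y$ of a log-concave random vector satisfies $\|Y\|_p\le Cp\|Y\|_2$ for $p\ge2$, with an absolute constant $C$.

Fix $P\in\mathcal P_M(\mathcal J)$ and a representation (2) in which all $h_i$ take values in $Z_M$. Let $\mu_J$ be the law of $\eta_J$. Draw mutually independent copies $\eta_J^1,\eta_J^2,\dots$ of all factors, and let $\mu_J^a$ be the empirical measure of the first $2^a$ copies. For an integer $R\ge1$, put
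$$\nu_J^0=\mu_J^0,\qquad\nu_J^a=\mu_J^a-\mu_J^{a-1}\quad(1\le a\le R),\qquad\nu_J^{R+1}=\mu_J-\mu_J^R.$$
These measures sum to $\mu_J$, and each has total variation norm at most 2. For $a\le R$, the measure $\nu_J^a$ gives fixed weights $\pm2^{-a}$ to the first $2^a$ copies.

For $\mathbf a\in\{0,\dots,R+1\}^{\mathcal J}$, let $P_{\mathbf a}$ be the image of $\bigotimes_J\nu_J^{a_J}$ under $(h_1,\dots,h_l)$. Then $P=\sum_{\mathbf a}P_{\mathbf a}$. Write $a(B)=\sum_{J\in B}a_J$.

Let $W_1,\dots,W_l$ be nonempty subsets covering $\mathcal J$, called *windows*. Call $\mathbf a$ *admissible* if $a(W_i)\le R$ for all $i$, and define
$$\tilde P=\sum_{\mathbf a\text{ admissible}}P_{\mathbf a}.$$

**Lemma A.1.** If $W_i=S_i$ for all $i$, then $\tilde P$ belongs to a set of at most $\exp\big(l(R+1)^{2^D}2^R\log M\big)$ signed measures. This set depends on neither $P$ nor the copies.

**Proof.** The weights are fixed. Hence $\tilde P$ is determined by the values $h_i((\eta_J^{k_J})_{J\in S_i})$ on the index boxes $\{k_J\le2^{a_J}\}$ with $a(S_i)\le R$. Since $|S_i|\le2^D$, there are at most $(R+1)^{2^D}$ boxes for each $i$. Each box has at most $2^R$ entries, all in $Z_M$. □

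**Proof of Proposition 1.** Take $W_i=S_i$. Let $\mathbf a$ be inadmissible, and choose $i$ with $a(S_i)>R$. Put $m=|S_i|$ and $n=2^{a(S_i)}$.

Fix values $y$ of all factors outside $S_i$. This fixes the coordinates outside $U_i$. Let $\Gamma_y$ be the resulting image of $\bigotimes_{J\in S_i}\nu_J^{a_J}$ on $Z_M^{U_i}$. Let $\Phi$ be the class of $(V,v)$-piecewise polynomial functions bounded by 2 on this grid. We claim that, uniformly in $y$,
$$\mathsf E\|\Gamma_y\|_\Phi\le\Lambda^C\sqrt{V/n}.\tag{8}$$

The measure $\nu_J^{R+1}$ is the conditional expectation of $2(\mu_J^{R+1}-\mu_J^R)$ given the first $2^R$ copies. By Jensen's inequality, we may replace it by $\mu_J^{R+1}-\mu_J^R$, at a total cost of at most $2^m$.

For $a_J\ge1$, interchange the copies numbered $k$ and $k+2^{a_J-1}$ independently with probability $1/2$. This shows that $\Gamma_y$ has the same law as
$$n^{-1}\sum_{\mathbf k}\epsilon_{\mathbf k}\delta_{\zeta_{\mathbf k}},\qquad\epsilon_{\mathbf k}=\prod_{J\in S_i}\epsilon^J_{k_J}.$$
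Here $\zeta_{\mathbf k}$ is the output for the tuple of copies $\mathbf k$, and the signs are independent of these outputs. If $a_J\ge1$, the vector $\epsilon^J$ consists of independent fair signs followed by their negatives. If $a_J=0$, it equals 1.

The second moment matrix of each $\epsilon^J$ has norm at most 2. By Bonami's inequality, every unit vector $e\in\mathbb R^n$ therefore satisfies
$$\|\langle\epsilon,e\rangle\|_p\le(2p)^{m/2},\qquad p\ge2.\tag{9}$$

Condition on the points $\zeta_{\mathbf k}$. Polynomials of degree at most $v$ form a space of dimension at most $\omega=(v+1)^D$. Their positivity sets thus have VC dimension at most $\omega$. By Sauer's lemma (see [7]), there are at most $(2(M^D+1)^\omega)^v$ different pieces in the grid.

For each piece $F$, choose an orthonormal basis of the space of vectors $(1_F(\zeta_{\mathbf k})\pi(\zeta_{\mathbf k}))_{\mathbf k}$, where $\pi$ ranges over these polynomials. Let $\mathcal E$ be the union of the bases. Then $\log|\mathcal E|\le\Lambda^C$. Taking $p=2+\log|\mathcal E|$ in (9) gives
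$$\mathsf E\max_{e\in\mathcal E}|\langle\epsilon,e\rangle|\le\Lambda^C.$$

For $\phi\in\Phi$, the vector $(\phi(\zeta_{\mathbf k}))_{\mathbf k}$ has norm at most $2\sqrt n$. Since the pieces of $\phi$ are disjoint, it is a combination of at most $V\omega$ orthonormal members of $\mathcal E$. The absolute values of its coefficients sum to at most $2\sqrt{V\omega n}$. This proves (8).

Replacing a section of $g\in\mathcal G$ by a member of $\Phi$ costs at most $2^m\rho$. Now integrate over $y$ with respect to the remaining signed measures. They are independent of the copies used in $\Gamma_y$, and their product has norm at most $2^{|\mathcal J|}$. Summing over at most $(R+2)^{|\mathcal J|}$ vectors $\mathbf a$, we obtain
$$\mathsf E\|P-\tilde P\|_{\mathcal G}\le\Lambda^C\big(\sqrt{V2^{-R}}+\rho\big).$$
Some realization of the copies satisfies this bound. Lemma A.1 completes the proof. □

For the norm $\|\cdot\|_1$, errors from disjoint windows multiply. This gives polynomial dependence on $l$.

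**Lemma A.2.** Suppose that each window has at most $b$ elements and meets $W_i$ for at most $b$ indices $i$. Suppose also that the factors in each window affect at most $p$ coordinates. Then
$$\mathsf E\|P-\tilde P\|_1\le(1+\tau)^l-1,\qquad\tau=2^b(2R+4)^{b^2}M^{p/2}2^{-R/2}.$$
In particular, let $0<s\le1$ and $\Lambda=2+\log(lM/s)$. The expectation is at most $s/2$ for some $R$, independent of $P$, with $2^R\le M^p(l/s)^2\Lambda^C$ and $C=C(b,p)$.

**Proof.** For bounded measurable $\phi$, computing variances gives
$$\mathsf E(\nu_J^a\phi)^2\le2^{1-a}\mu_J\phi^2,\qquad 0\le a\le R+1.$$
Applying this successively to the independent factors in a set $B$, we get
$$\mathsf E\Big[\Big(\bigotimes_{J\in B}\nu_J^{a_J}\Big)\phi\Big]^2\le2^{|B|-a(B)}\Big(\bigotimes_{J\in B}\mu_J\Big)\phi^2.$$
Suppose that the factors in $B$ affect at most $n$ coordinates, and fix all other factors. There are then at most $M^n$ possible outputs. Apply the last inequality to their indicators, and use the Cauchy–Schwarz inequality. The image $\Gamma$ of $\bigotimes_{J\in B}\nu_J^{a_J}$ satisfies
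$$\mathsf E\|\Gamma\|_1\le\big(M^n2^{|B|-a(B)}\big)^{1/2}.\tag{10}$$

By inclusion–exclusion,
$$P-\tilde P=\sum_{\emptyset\ne E\subset\{1,\dots,l\}}(-1)^{|E|+1}\sum_{\mathbf a:\ a(W_i)>R\ \text{for all }i\in E}P_{\mathbf a}.$$
Fix $E$ and put $A=\bigcup_{i\in E}W_i$. In the inner sum, summation over the levels outside $A$ restores the probability measures $\mu_J$.

Choose a maximal $E'\subset E$ whose windows are pairwise disjoint. Put $r=|E'|$ and $B=\bigcup_{i\in E'}W_i$. Every window indexed by $E$ meets one indexed by $E'$. Hence $|A|\le b^2r$, and a given $E'$ arises from at most $2^{br}$ sets $E$.

In every term, $a(B)>Rr$, and the factors in $B$ affect at most $pr$ coordinates. By (10), each of the at most $(R+2)^{|A|}$ level vectors on $A$ contributes expected norm at most $2^{|A|}(M^p2^{-R})^{r/2}$. The total is therefore at most $\sum_{r\ge1}\binom lr\tau^r$, as claimed.

For the last assertion, take the largest $R$ with $2^R\le M^p(l/s)^2\Lambda^C$. If $C$ is sufficiently large, then $\tau\le s/(4l)$, and $e^{s/4}-1\le s/2$. □

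**Proof of Proposition 2.** Write $H=H_1(\mathcal P_M(\mathcal J),s)$. We prove three bounds:
$$H\le l^3M^Ds^{-2}\Lambda^C,\tag{11}$$
$$H\le lM^\kappa\Lambda,\tag{12}$$
$$H\le l^3M^4s^{-1}\Lambda^C\qquad\text{if }D=3.\tag{13}$$
They imply the assertion. For $D\ge4$, use (11). For $d=2$ or $d=3$, use (12). For $d=10/3$, take the geometric mean of (11) and (12) with weights $2/3$ and $1/3$. For $d=7/2$, take the geometric mean of (11) and (13) with equal weights.

Bound (11) follows from Lemmas A.1 and A.2 with $W_i=S_i$, $b=2^D$ and $p=D$.

Different connected parts of the graph carry independent vectors. Thus products of nets of radius $s/l$ for these parts form a net of radius $s$. By the usual volume argument, a part with $n$ vertices has such a net of size at most $(1+2l/s)^{M^n}$. This proves (12), and it also handles the parts with at most four vertices in (13).

It remains to consider $D=3$ and a connected part with $n\ge5$ vertices. This part is a path or a cycle, so every factor affects at most two coordinates. Merge the private factors into shared ones, and add a constant factor in the case of a path. We can then write
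$$\xi_i=h_i(\eta_i,\eta_{i+1}),\qquad i\bmod n.$$
Use the windows $W_i=\{i-1,i,i+1,i+2\}$ of factors. Lemma A.2 applies with $b=7$ and $p=5$. It gives expected error at most $s/(2l)$, with
$$2^R\le M^5(nl/s)^2\Lambda^C.$$
We now count the possible measures $\tilde P$.

Define $R'$ by $2^{R'}=2^{R/2}M^{3/2}$. For admissible $\mathbf a$, call $i$ *heavy* if $a_i+a_{i+1}>R'$. Since $2R'\ge R$, the indices $i$ and $i+2$ cannot both be heavy. Call a heavy index $i$ a *leader* if $i-1$ is not heavy.

Distinct leaders are at cyclic distance at least 3. Every heavy index is a leader or immediately follows one. Hence the triples $\{i-1,i,i+1\}$ around the leaders are disjoint and contain all heavy indices.

For a leader $i$, the factors $\eta_i,\eta_{i+1}$ affect only its triple. Integrate them out in $P_{\mathbf a}$. This produces the numbers
$$(\nu_i^{a_i}\otimes\nu_{i+1}^{a_{i+1}})\big\{(y,y'):\big(h_{i-1}(\eta_{i-1}^k,y),\,h_i(y,y'),\,h_{i+1}(y',\eta_{i+2}^{k'})\big)=z\big\},\quad z\in Z_M^3.\tag{14}$$
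The factors $\eta_{i-1},\eta_{i+2}$ are not integrated out at any other leader. Admissibility gives $a_{i-1}+a_{i+2}\le R-R'$. Thus all admissible $P_{\mathbf a}$, and hence $\tilde P$, are determined by two tables:

- the values $h_i(\eta_i^k,\eta_{i+1}^{k'})$, for all $i$ and $kk'\le2^{R'}$;
- the numbers (14), for all $i$, all $z$, all levels with $a_i+a_{i+1}\le R$, and $kk'\le2^{R-R'}$.

For $x\ge1$, at most $x(1+\log x)$ pairs of positive integers satisfy $kk'\le x$. Since $2^{R-R'}M^3=2^{R'}$, the two tables have at most $n2^{R'}\Lambda^C$ entries. Each entry either lies in $Z_M$ or is a multiple of $2^{-R}$ in $[-1,1]$.

The logarithm of the number of possible $\tilde P$ is therefore at most
$$n2^{R'}\Lambda^C\le n^2lM^4s^{-1}\Lambda^{C}.$$
Summing over the connected parts proves (13). □

The next proof uses the local regularity of logarithmic Laplace transforms of log-concave measures, as in [6], and a covering by adapted ellipsoids, as in [1]. We choose this smoothing because its form is preserved under taking sections.

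**Proof of Proposition 3.** Assume $g(0)=0$, and put $g^*(u)=\max_{z\in[0,1]^l}(\langle u,z\rangle-g(z))$. On $[0,1]^l$,
$$g(z)=\max_{u\in[-1,1]^l}\big(\langle u,z\rangle-g^*(u)\big).$$
For $\delta>0$ and $z\in\mathbb R^l$, define
$$g^{(\delta)}(z)=\delta\log\Big(2^{-l}\int_{[-1,1]^l}e^{(\langle u,z\rangle-g^*(u))/\delta}\,du\Big).$$
For $z\in[0,1]^l$, the function $\langle u,z\rangle-g^*(u)$ is $l$-Lipschitz in $u$ for the maximum norm. Integrating over the points within $\delta$ of its maximizer gives
$$0\le g-g^{(\delta)}\le l\delta\big(1+\log(2/\delta)\big),\qquad 0<\delta\le1.$$
Consequently, the functions
$$g_0=g^{(1)}/K,\qquad g_j=2^j\big(g^{(2^{-j})}-g^{(2^{1-j})}\big)/K\quad(1\le j\le k),\qquad e=2^k\big(g-g^{(2^{-k})}\big)/K$$
are bounded by 1 and give the required identity. It remains to examine their sections.

Fix $\delta=2^{-j}$ and the coordinates outside $U_i$, and put $n=|U_i|$. Let $\psi$ and $\psi'$ be the sections of $g^{(\delta)}/\delta$ and $g^{(2\delta)}/(2\delta)$, as functions on $\mathbb R^n$. The section of $Kg_j$ is $\psi-2\psi'$ if $j\ge1$, and $\psi$ if $j=0$. Put
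$$A(y)=\mathrm{Id}+\nabla^2\psi(y)+\nabla^2\psi'(y),\qquad\|w\|_y^2=w^{\mathsf T}A(y)w.$$

We claim that there is an absolute constant $c_1\in(0,1]$ such that, whenever $\|w\|_y\le c_1$:

a) the Taylor polynomials of degree $v$ at $y$ approximate $\psi(y+w)$ and $\psi'(y+w)$ within $2^{-v}$;

b) $\frac12A(y)\preceq A(y+w)\preceq2A(y)$.

Indeed, $g^*$ is convex, so $\psi(y+w)-\psi(y)=\log\mathsf Ee^{\langle X_y,w\rangle}$ for a log-concave vector $X_y\in[-1/\delta,1/\delta]^n$. Its mean is $\nabla\psi(y)$ and its covariance is $\nabla^2\psi(y)$. The variable $Y=\langle X_y-\mathsf EX_y,w\rangle$ satisfies $\|Y\|_2\le c_1$.

For small $c_1$, Borell's inequality and the exponential series give $|\mathsf Ee^{\zeta Y}-1|\le1/2$ for complex $|\zeta|\le2$. Thus $\log\mathsf Ee^{\zeta Y}$ is analytic and bounded by 1 on this disc. Cauchy's estimates, applied at $\zeta=1$, prove a) for $\psi$.

The law of $X_{y+w}$ has density $e^Y/\mathsf Ee^Y$ with respect to that of $X_y$. By the same series, this density is within $Cc_1$ of 1 in $L_2$. By the Cauchy–Schwarz and Borell inequalities, the first two moments of any standardized linear functional therefore change by at most $Cc_1$. For small $c_1$, the covariance changes by at most a factor 2. The same arguments apply to $\psi'$, which proves the claim.

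The matrix $A$ is the Jacobian of $y+\nabla\psi(y)+\nabla\psi'(y)$. This map is injective, being the gradient of a strictly convex function. It sends $[-1,2]^n$ into a cube of side $6/\delta$. By the Cauchy–Schwarz inequality and a change of variables,
$$\int_{[-1,2]^n}\sqrt{\det A(y)}\,dy\le(18/\delta)^{n/2}.\tag{15}$$

Write $E(y,r)=\{y+w:\|w\|_y\le r\}$, and take $r=c_1/3$. Choose a maximal family of disjoint ellipsoids $E(y_p,r)$ with centres in $[0,1]^n$. They lie in $[-1,2]^n$. By b), each contributes at least a constant $c(n)>0$ to (15). Their number is thus at most $C\delta^{-n/2}$.

If two ellipsoids of radius at most $c_1$ meet, then b) shows that the norms at their centres differ by at most a factor 2. By maximality, the ellipsoids $E_p=E(y_p,3r)$ therefore cover $[0,1]^n$.

If $E_{p'}$ meets $E_p$, then $E(y_{p'},r)\subset E(y_p,11r)$, and its volume is at least $2^{-n}$ times that of $E(y_p,r)$. Hence $E_p$ meets at most $22^n$ of the ellipsoids, including itself.

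It follows that each set $E_p\setminus\bigcup_{p'<p}E_{p'}$ is defined by at most $22^n\le v$ quadratic inequalities. These sets partition the cube. By a), on each of them the section of $g_j$ is within $3\cdot2^{-v}/K\le2^{-v}$ of a polynomial of degree at most $v$. □

For $t=1$, the last construction is a classical random access code with shared randomness (see [2]).

**Proof of Proposition 4.** Let $r=(r_1,\dots,r_t)$ consist of independent arrays of fair signs indexed by $Z_M$. Consider
$$Y=\sum_{y\in Z_M^t}B_y\prod_{k=1}^t r_k(y_k).$$
Bonami's inequality with $p=4$ and Hölder's inequality give $\mathsf E|Y|\ge3^{-t}\|B\|_2$. For fixed $c\in Z_M^T$, it follows that
$$\Big|s\sum_y\theta(c,y)B_y\Big|\le sM^{t/2}\|B\|_2\le\mathsf E|Y|.$$
By the Hahn–Banach theorem, there is a function $\phi_c$ with $|\phi_c|\le1$ such that
$$\mathsf E\Big[\phi_c(r)\prod_kr_k(y_k)\Big]=s\,\theta(c,y)\qquad\text{for all }y\in Z_M^t.\tag{16}$$
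Taking the odd part in each array $r_k$ preserves both properties. We may therefore assume that $\phi_c$ is odd in each array. For $t=0$, it is the constant $s\theta(c)$.

We now generate independent uniform labels $c_i\in Z_M$ and signs $\sigma_i$ for $i\in I$. A variable used by two adjacent coordinates is placed in a factor they share. A private variable is placed in any factor of its coordinate.

- Each neighbour $u$ of $o$ shares its label $c_u$ with $o$.
- Each neighbour $u\notin\{u_1,\dots,u_t\}$ also shares with $o$ an independent fair sign $\sigma_u$. Call these neighbours *plain*.
- The vertex $u_k$ shares $r_k$ with $o$ and $c_{w_k}$ with $w_k$. It sets $\sigma_{u_k}=r_k(c_{w_k})$.
- The label $c_o$ and the fair signs $\sigma_{w_k}$ are private.
- The vertex $o$ uses private randomness to draw a sign with conditional mean $\phi_{c_T}(r)$. It multiplies this sign by the signs of all plain neighbours to obtain $\sigma_o$.

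Condition on all labels, and consider the expectation of $\prod_{i\in F}\sigma_i$ for nonempty $F\subset I$. It vanishes if $F$ contains some $w_k$, omits $o$, or omits a plain neighbour. If $F$ contains $o$ but omits some $u_k$, it vanishes because $\phi_{c_T}$ is odd in $r_k$. The only remaining set is $F=T$, for which it equals $s\theta(c_I)$ by (16).

The conditional probability of a sign vector is therefore
$$2^{-|I|}\Big(1+s\theta(c_I)\prod_{i\in T}\sigma_i\Big).$$
Using private randomness, draw $\xi_i$ uniformly from the half of $[c_i,c_i+1/M)$ selected by $\sigma_i$. Draw the coordinates outside $I$ independently and uniformly from $[0,1]$. The resulting vector has the form (2) and the density (5). □
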